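# How Much Loss Can a Quantum Path Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without feedback, an erasure channel transmits no quantum information once it loses half of its carriers. Caleffi, Simonov and Cacciapuoti reported that the quantum SWITCH raises the tolerable loss of two cascaded erasure channels from 29.3% to one third per channel. We determine how far such a result can be pushed. We consider finite-dimensional channels that lose the carrier with a state-independent probability, never restore a lost carrier, and act arbitrarily on a surviving one. The control reaches the receiver without noise.

For plain erasure channels the SWITCH gives no gain, so the reported value does not hold. A fixed phase flip in each channel changes this. We find the exact region of loss probabilities in which some pair of channels has positive quantum capacity in the SWITCH. For equal losses it ends at about 60.3%, or at about 71.9% if the erasure flag may be used as an input. We also find the largest capacity exactly when the end-to-end transmissivity is at least one half and the flag is not an input. For three channels there is no threshold: three qubit erasure channels with suitable fixed rotations, in a superposition of all six orders, have positive quantum capacity at every loss below 100%.

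**Index Terms:** Quantum Capacity, Quantum Path, Quantum Switch, Erasure Channel, Loss Threshold, Causal Order.

## I. Introduction

### A. Motivation

Loss of the information carrier is a basic obstacle to quantum networking. A qubit erasure channel with loss probability $p$ has quantum capacity $\max\{0,1-2p\}$ [2]. On a *classical path*, where the channels are crossed in a definite order, the transmissivities multiply. Two equal channels are therefore useless together once $p\ge 1-1/\sqrt2\approx0.293$.

On a *quantum path*, realized by the quantum SWITCH [3], the order depends coherently on a control system. Caleffi, Simonov and Cacciapuoti [1] studied the capacity of such paths. For qubit erasure channels with losses $p$ and $q$ they reported the value
$$\max\{0,\,1-2(p+q)+3pq\},\tag{1}$$
which is positive for $p=q<1/3$. This raises the question of how much loss a quantum path can tolerate at best.

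The answer depends on what the channels do to the carriers that survive. Suppose that each channel applies a phase flip $Z$, which is irrelevant on a classical path. On a quantum path, the channel that loses the carrier absorbs the state $|\psi\rangle$ in one order and $Z|\psi\rangle$ in the other. The control then picks up the $Z$-eigenvalue of the lost carrier as a relative phase. In place of an erasure, the receiver obtains a noisy measurement. We show that this simple mechanism gives the best possible loss tolerance for two channels.

### B. Related Work

The SWITCH is known to increase or activate the quantum capacity of Pauli channels [4], [5] and of many completely depolarizing channels [6]. The use of a unitary to expose the errors of another channel appears in Class III of [1].

For loss, the closest work after [1] is by Marconi [7]. He switches two identical bosonic pure-loss channels and, using vacuum and one-photon inputs, proves positive capacity up to a loss of about $0.294$ per channel. He asks for converse bounds, and whether additional orders tolerate more loss. Our results address both questions for signals with at most one photon, when the channels may also rotate that photon.

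Our proofs use three ideas from earlier work.

- The zero-capacity proof uses the *complete observable shadowing* of Zhu and Wang [8]. We construct the shadow map for our channels and prove directly the consequence that we need.
- The channels that arise are generalized erasure channels in the sense of Siddhu and Griffiths [9]. Jian [10] analyzed the complements of such channels with a qubit input and a classical measurement record. His integral identity also implies zero quantum capacity, beyond our threshold, for the particular qubit channel that attains it. Our converse has to cover every dimension and noncommuting records.
- Our positivity proofs use the logarithmic singularity of the entropy, following Leung and Watrous [11], Siddhu [12], and Singh and Datta [13].

### C. Outline and Contribution

For the lossy channels of Definition 2, with a noiseless control, our contributions are the following.

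- We show that two plain erasure channels gain nothing from the SWITCH, which corrects (1).
- We bound the capacity of the SWITCH of any two lossy channels. The bound is attained in every dimension when the end-to-end transmissivity is at least $1/2$.
- We find the exact loss threshold of the best pair of channels, both without and with the flag as an input.
- We construct three channels whose SWITCH has positive capacity at every loss below one. At high loss, this requires that the control is not measured.

| Path, with loss $p$ in each channel | Capacity is positive exactly when | Reference |
|---|---|---|
| Two plain erasure channels, classical path | $p<0.2928\ldots$ | [2] |
| Two plain erasure channels, SWITCH | $p<0.2928\ldots$ | Corollary 1 |
| One erasure channel alone | $p<1/2$ | [2] |
| Best two lossy channels, SWITCH | $p<0.603\ldots$ | Proposition 3 |
| The same, with the flag as an input | $p<0.718\ldots$ | Proposition 4 |
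| Best three lossy channels, SWITCH | $p<1$ | Proposition 5 |

*Table I. Loss thresholds.*

Section II gives the preliminaries. Section III reduces the SWITCH of two lossy channels to a single family of channels. Sections IV and V treat two and three channels, and Section VI concludes. The propositions are proved in the appendices.

## II. Preliminaries

All spaces are finite-dimensional and logarithms are to base two. We write $\bar x=1-x$ for a probability $x$, and $H_2$ for the binary entropy.

### A. Quantum Capacity

**Definition 1** (Quantum capacity). Let $\mathcal N^c$ be a complementary channel of $\mathcal N$. The coherent information is $I_c(\rho,\mathcal N)=S(\mathcal N(\rho))-S(\mathcal N^c(\rho))$, and the unassisted quantum capacity is
$$Q(\mathcal N)=\sup_n\frac1n\max_\rho I_c(\rho,\mathcal N^{\otimes n}).$$

The private capacity $P(\mathcal N)$ is the largest rate of classical messages that the receiver decodes reliably while the state of the environment becomes independent of the message. We use the following standard facts.

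- We have $Q\le P$ [14], and neither capacity increases under pre- or post-processing.
- Both capacities are continuous functions of the channel [15].
- If $\mathcal N$ is *degradable*, meaning that $\mathcal N^c$ is a post-processing of $\mathcal N$, then $Q(\mathcal N)=\max_\rho I_c(\rho,\mathcal N)$ [16].
- If $\mathcal N$ is *antidegradable*, meaning that it is a post-processing of $\mathcal N^c$, then $Q(\mathcal N)=P(\mathcal N)=0$.

If $\mathcal N_i$ is applied with probability $r_i$ and the receiver is told $i$, then
$$I_c\Big(\rho,\bigoplus_i r_i\mathcal N_i\Big)=\sum_i r_i\,I_c(\rho,\mathcal N_i).\tag{2}$$

### B. Lossy Channels on Classical Paths

The carrier has Hilbert space $\mathbf H=\mathbb C^d$ with $d\ge2$. We put $\tilde{\mathbf H}=\mathbf H\oplus\mathbb C|e\rangle$, where $|e\rangle$ is the erasure flag.

**Definition 2** (Lossy channel). A channel $\mathcal D$ on $\tilde{\mathbf H}$ is *lossy with loss* $p\in(0,1)$ if there is a channel $\mathcal D'$ on $\mathbf H$ such that
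$$\mathcal D(\rho)=\bar p\,\mathcal D'(\rho)+p|e\rangle\langle e|\quad\text{for all states $\rho$ on $\mathbf H$},\qquad \mathcal D(|e\rangle\langle e|)=|e\rangle\langle e|.\tag{3}$$
It is a *plain erasure channel* if $\mathcal D'$ is the identity.

The action on coherences between $\mathbf H$ and $|e\rangle$ is left free, as for the vacuum extensions of [17].

**Definition 3** (Rotated erasure channel). For a unitary $U$ on $\mathbf H$, the lossy channel $\mathcal L_p^U$ has Kraus operators
$$\sqrt{\bar p}\,U+|e\rangle\langle e|,\qquad \sqrt p\,|e\rangle\langle x|\quad(x=0,\dots,d-1).$$

This is ordinary beam-splitter loss for one photon in $d$ modes, followed by a passive rotation. The flag is the vacuum.

Let $\mathcal D$ and $\mathcal E$ have losses $p$ and $q$. Their end-to-end transmissivity is $\eta=\bar p\,\bar q$. On inputs from $\mathbf H$, either classical path $\mathcal N_{\rm C}$ is a channel on $\mathbf H$ followed by erasure with probability $\bar\eta$. Hence, by [2],
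$$Q(\mathcal N_{\rm C})\le\max\{0,2\eta-1\}\log d,\tag{4}$$
with equality for plain and for rotated erasure channels.

## III. Quantum Paths via the Quantum SWITCH

Choose a Stinespring isometry for each channel, each with its own environment. For an order $\pi$ of the channels, let $V_\pi$ be the product of these isometries in that order. The SWITCH applies $\sum_\pi V_\pi\otimes|\pi\rangle\langle\pi|$ to the carrier and the control, and discards the environments. This is equivalent to the Kraus-operator definition in [1].

The control starts in a fixed state, to which the sender has no access. We write $\mathcal N_{\rm QS}$ for the resulting channel from $\mathbf H$ to the carrier and the control. We write $\tilde{\mathcal N}_{\rm QS}$ when all of $\tilde{\mathbf H}$ is allowed as input. Measuring the control, as in the equivalent channel of [1], is a post-processing, so our upper bounds also hold in that model.

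**Remark 1.** As in [1] and [7], the control reaches the receiver even when the carrier is lost. It must therefore be a separate physical system. We make no claim that the gains below are unique to indefinite causal order; see [18] for that question.

For two channels, $|0\rangle$ selects $\mathcal D\to\mathcal E$ and $|1\rangle$ selects $\mathcal E\to\mathcal D$. Every control state is obtained from a pure state
$$|\varphi_c\rangle=\sqrt w\,|0\rangle+\sqrt{\bar w}\,|1\rangle$$
by a channel with diagonal Kraus operators, and such a channel commutes with the SWITCH. For upper bounds we may thus assume that the control is $|\varphi_c\rangle$ and, by continuity, that $0<w<1$.

Define the *visibility*
$$v=\frac{p\sqrt{\bar q}+q\sqrt{\bar p}}{\bar\eta},\qquad\text{so that}\qquad 1-v^2=\frac{pq}{(1+\sqrt\eta)^2}.\tag{5}$$
The second formula is Lagrange's identity for the vectors $(\sqrt p,\sqrt{\bar pq})$ and $(\sqrt{\bar qp},\sqrt q)$, both of squared length $\bar\eta$. In particular, $0<v<1$.

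Given an orthonormal basis $\{|x\rangle\}$ of $\mathbb C^m$ and phases $\theta_x$, define qubit states $\tau_x$ and a channel $\mathcal G$ with output space $\mathbb C^m\oplus\mathbb C^2$:
$$\tau_x=\begin{pmatrix}w&v\sqrt{w\bar w}\,e^{i\theta_x}\\ v\sqrt{w\bar w}\,e^{-i\theta_x}&\bar w\end{pmatrix},\qquad \mathcal M(\rho)=\sum_x\langle x|\rho|x\rangle\,\tau_x,\qquad \mathcal G=\eta\,\mathrm{id}\oplus\bar\eta\,\mathcal M.\tag{6}$$
We extend it to inputs on $\mathbb C^m\oplus\mathbb C|e\rangle$ by
$$\tilde{\mathcal G}(\rho)=K_0\rho K_0^\dagger+\bar\eta\sum_x\langle x|\rho|x\rangle\,\tau_x,\qquad K_0=\sqrt\eta\,I_m+|\varphi_c\rangle\langle e|.\tag{7}$$

**Proposition 1.** Let $\mathcal D$ and $\mathcal E$ be lossy channels with losses $p$ and $q$, and let the control be $|\varphi_c\rangle$.

(a) For $m=2d$ and a suitable basis and phases, $\mathcal N_{\rm QS}$ is a post-processing of $\mathcal G$ restricted to $\mathbf H\subset\mathbb C^m$. Likewise, $\tilde{\mathcal N}_{\rm QS}$ is a post-processing of $\tilde{\mathcal G}$ restricted to $\tilde{\mathbf H}$.

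(b) If $\mathcal D=\mathcal L_p^U$ and $\mathcal E=\mathcal L_q^{U^\dagger}$, then $\tilde{\mathcal N}_{\rm QS}=\tilde{\mathcal G}$ up to an output isometry, with $m=d$ and $U|x\rangle=e^{i\theta_x}|x\rangle$.

(c) If both channels are plain erasure channels, then
$$\mathcal N_{\rm QS}(\rho)=\eta\,\rho\otimes|\varphi_c\rangle\langle\varphi_c|+\bar\eta\,|e\rangle\langle e|\otimes\tau,$$
where the state $\tau$ does not depend on $\rho$.

*Proof.* See Appendix A. ∎

## IV. Two Lossy Channels

### A. Plain Erasure Channels

**Corollary 1.** For two plain erasure channels and any control state, measured or not,
$$Q(\mathcal N_{\rm QS})=Q(\mathcal N_{\rm C})=\max\{0,2\eta-1\}\log d .$$

*Proof.* By Proposition 1(c), the receiver of the classical path can check whether the carrier arrived and prepare the control accordingly. Conversely, discarding the control gives the classical path. ∎

**Remark 2.** Formula (1) is derived in [1] by averaging the capacities of the two heralded components. That step is invalid for the unassisted capacity, because negative terms in (2) cannot be dropped. The qubit erasure channel is already a counterexample: its two heralded components have average capacity $1-p$.

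### B. The Largest Capacity

Put $g=1-H_2\big(\tfrac{1-v}{2}\big)$.

**Proposition 2.** For any lossy channels with losses $p$ and $q$, and any control state,
$$Q(\mathcal N_{\rm QS})\le\max\{0,2\eta-1\}\log d+\min\{\eta,\bar\eta\}\,g.\tag{8}$$
For any traceless unitary $U$, the channels $\mathcal L_p^U$ and $\mathcal L_q^{U^\dagger}$ with control $|+\rangle$ satisfy
$$Q(\mathcal N_{\rm QS})\ge(2\eta-1)\log d+\bar\eta\,g.\tag{9}$$
For $\eta\ge1/2$ the two bounds coincide, so the largest gain over (4) is exactly $\bar\eta g$ in every dimension.

*Proof.* See Appendix B. ∎

For qubits with $p=q=1/4$, the classical path has capacity $0.125$, and formula (1) would give $0.1875$. The true optimum is $0.542\ldots$, which exceeds even the capacity $0.5$ of one channel alone.

### C. The Loss Threshold

**Proposition 3.** Let $p,q\in(0,1)$, and consider the condition
$$\eta>\bar\eta\,(1-v^2),\qquad\text{equivalently}\qquad \eta>pq\,\frac{1-\sqrt\eta}{1+\sqrt\eta}.\tag{10}$$

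(a) If (10) holds, the qubit channels $\mathcal L_p^Z$ and $\mathcal L_q^Z$ with control $|+\rangle$ have $Q(\mathcal N_{\rm QS})>0$. This remains true when the control is measured in the Hadamard basis.

(b) If (10) fails, then $Q(\mathcal N_{\rm QS})=P(\mathcal N_{\rm QS})=0$ for every dimension, every pair of lossy channels with losses $p$ and $q$, and every control state.

*Proof.* See Appendix C. ∎

**Corollary 2.** Let $p_*\approx0.6034$ be the real root of $(1-p)^2(2-p)=p^3$. The SWITCH of two copies of the qubit channel $\mathcal L_p^Z$, with control $|+\rangle$, exceeds the bottleneck value $\max\{0,1-2p\}$ if and only if $p<p_*$.

*Proof.* For $p=q$, condition (10) reads $p<p_*$. This settles the case $p\ge1/2$. For $p<1/2$, put $\delta=(1-v)/2$ and use the standard inequality $H_2(\delta)<2\sqrt{\delta\bar\delta}$, valid for $0<\delta<1/2$. By (9) and (5),
$$Q(\mathcal N_{\rm QS})\ge\eta-\bar\eta H_2(\delta)>\eta-\bar\eta\sqrt{1-v^2}=\bar p^{\,2}-p^2=1-2p.\qquad∎$$

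At $p=q=1/2$ each channel has zero capacity, while (9) gives more than $0.109$ qubits per use.

**Remark 3.** The two classical tests for zero capacity cannot prove Proposition 3(b). Consider the channel of part (a). Its noiseless branch gives its Choi matrix a non-positive partial transpose. For the inputs $|\pm\rangle$, the root fidelity is $\bar\eta$ at the receiver and $\eta+\bar\eta v$ at the environment. The channel is therefore not antidegradable when $\eta>\bar\eta(1-v)$. This includes points where (10) fails, such as $p=q=0.65$.

**Remark 4.** A gain persists for other actions on the flag. Extend the erasure formula of [1] to all states on $\tilde{\mathbf H}$, and follow it by $Z\oplus1$. By (14) below, $v$ is then replaced by $(p+q-2pq)/\bar\eta$. The proof of Proposition 3(a) gives positive capacity for $p=q\le0.432$.

### D. The Flag as an Input

A sender who may use the vacuum as a signal, as in [7], can tolerate more loss. This threshold can also be found exactly.

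**Proposition 4.** If
$$\eta>\bar\eta\,\frac{1-v}{2},\tag{11}$$
then the qubit channels $\mathcal L_p^Z$ and $\mathcal L_q^Z$ with control $|+\rangle$ have $Q(\tilde{\mathcal N}_{\rm QS})>0$. If (11) fails, then $Q(\tilde{\mathcal N}_{\rm QS})=P(\tilde{\mathcal N}_{\rm QS})=0$ for every dimension, every pair of lossy channels with losses $p$ and $q$, and every control state.

*Proof.* See Appendix D. ∎

For $p=q$, condition (11) reads $2\bar p^{\,2}>p(1-\sqrt{\bar p})^2$. It holds up to $p\approx0.7186$.

## V. Three Lossy Channels

Propositions 3 and 4 show that no choice of two channels tolerates arbitrary loss. One additional channel removes the threshold. Let $X$ be the bit flip and $\mathsf H$ the Hadamard gate.

**Proposition 5.** Let $p_1,p_2,p_3\in(0,1)$. Place the qubit channels $\mathcal L_{p_1}^I$, $\mathcal L_{p_2}^X$ and $\mathcal L_{p_3}^{\mathsf H}$ in the SWITCH, with the control in the uniform superposition of the six orders and delivered unmeasured. Then $Q(\mathcal N_{\rm QS})>0$.

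*Proof.* See Appendix E. ∎

The reason is a dimension count. A lost qubit sits in one of three environments, so it occupies a six-dimensional space. For one pure input, the six orders already fill that space. Mixing in a second input then creates a new eigenvalue at the receiver and none at the environment.

**Remark 5.** The result extends to any larger number of channels, since $\mathcal L^I_{p_1}$ can be split into a cascade of channels of the same kind. The rate that we prove is extremely small at high loss.

For two channels, the optimal threshold is reached with a measured control. For three channels, the unlimited tolerance requires a coherent one.

**Proposition 6.** Take any three lossy channels with a common loss $p\ge7/8$, and any control state. If the control output of $\mathcal N_{\rm QS}$ is replaced by the outcome of a fixed measurement with finitely many outcomes, the resulting channel has $Q=P=0$.

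*Proof.* See Appendix F. ∎

## VI. Conclusions

The SWITCH does not help plain erasure channels, but it does help erasure channels that rotate the surviving carrier. For two lossy channels, a qubit phase flip gives the best loss tolerance, whatever the dimension, the noise on surviving carriers and the control state. Three suitably rotated channels with a coherent control tolerate any loss below one.

Two questions remain open. The first is the exact optimal capacity for two channels when $\eta<1/2$ and (10) holds. The second is how fast the best three-channel capacity decays as the loss tends to one.

## Appendix A: Proof of Proposition 1

*Dilation of a lossy channel.* Let $V_{\mathcal D}$ be a Stinespring isometry of $\mathcal D$. By (3), for $\psi\in\mathbf H$,
$$V_{\mathcal D}\psi=\sqrt{\bar p}\,S_{\mathcal D}\psi+\sqrt p\,|e\rangle\otimes L_{\mathcal D}\psi,\qquad V_{\mathcal D}|e\rangle=|e\rangle\otimes\omega_{\mathcal D}.\tag{12}$$
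Here $S_{\mathcal D}$ is a Stinespring isometry of $\mathcal D'$, $L_{\mathcal D}$ is an isometry into the environment, and $\omega_{\mathcal D}$ is a unit vector.

Let $E^1_{\mathcal D}$ be the range of $L_{\mathcal D}$, and $E^0_{\mathcal D}$ its orthogonal complement. For $\psi,\phi\in\mathbf H$, the operator $\mathcal D(|\psi\rangle\langle\phi|)$ has no block connecting $\mathbf H$ and $|e\rangle$. Hence $(I\otimes\langle L_{\mathcal D}\phi|)S_{\mathcal D}\psi=0$, so $S_{\mathcal D}$ maps into $\mathbf H\otimes E^0_{\mathcal D}$. Since $V_{\mathcal D}\psi\perp V_{\mathcal D}|e\rangle$, we also have $\omega_{\mathcal D}\in E^0_{\mathcal D}$. The same statements hold for $\mathcal E$.

*The two orders.* Put $E^{00}=E^0_{\mathcal D}\otimes E^0_{\mathcal E}$. The SWITCH maps $|e\rangle$ to $|e\rangle|\varphi_c\rangle\,\omega_{\mathcal D}\otimes\omega_{\mathcal E}$, and maps $\psi\in\mathbf H$ to
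$$\sqrt\eta\,T\psi+\sqrt{\bar\eta}\,|e\rangle\otimes\big(\sqrt w\,|0\rangle\otimes F_0\psi+\sqrt{\bar w}\,|1\rangle\otimes F_1\psi\big).$$
Here $T=\sqrt w\,|0\rangle\otimes S_{\mathcal E}S_{\mathcal D}+\sqrt{\bar w}\,|1\rangle\otimes S_{\mathcal D}S_{\mathcal E}$ is an isometry, with the carrier in $\mathbf H$ and the environment in $E^{00}$. The loss terms are
$$\begin{aligned}\sqrt{\bar\eta}\,F_0\psi&=\sqrt p\,L_{\mathcal D}\psi\otimes\omega_{\mathcal E}+\sqrt{\bar pq}\,L_{\mathcal E}S_{\mathcal D}\psi,\\ \sqrt{\bar\eta}\,F_1\psi&=\sqrt{\bar qp}\,L_{\mathcal D}S_{\mathcal E}\psi+\sqrt q\,\omega_{\mathcal D}\otimes L_{\mathcal E}\psi.\end{aligned}\tag{13}$$

In both lines, the first term lies in $E^1_{\mathcal D}\otimes E^0_{\mathcal E}$ and the second in $E^0_{\mathcal D}\otimes E^1_{\mathcal E}$. These spaces are orthogonal to each other and to $E^{00}$. So $F_0$ and $F_1$ are isometries, and $A=F_1^\dagger F_0$ satisfies
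$$\bar\eta\|A\|\le p\sqrt{\bar q}+q\sqrt{\bar p}=\bar\eta v.$$
The loss terms do not interfere with the terms in $E^{00}$. For an input state $\rho$ on $\mathbf H$, they leave the control in the state
$$\begin{pmatrix}w&\sqrt{w\bar w}\operatorname{Tr}A\rho\\ \sqrt{w\bar w}\operatorname{Tr}A^\dagger\rho&\bar w\end{pmatrix}.$$

*Part (a).* The contraction $A/v$ is the compression to $\mathbf H$ of a unitary on $\mathbf H\oplus\mathbf H$. Let $|x\rangle$ and $e^{i\theta_x}$ be the eigenvectors and eigenvalues of that unitary. The control state above is then $\mathcal M(\rho)$.

Define an isometry on $\mathbf H\oplus\mathbb C^2$ by $\psi\mapsto T\psi$ and $|c\rangle\mapsto|e\rangle|c\rangle\,\omega_{\mathcal D}\otimes\omega_{\mathcal E}$. Applying it to (7) and tracing out $E^{00}$ gives $\tilde{\mathcal N}_{\rm QS}$.

*Parts (b) and (c).* Suppose that $\mathcal D'$ and $\mathcal E'$ are conjugations by unitaries $U$ and $U'$. Then $S_{\mathcal D}\psi=U\psi\otimes s_{\mathcal D}$ and $S_{\mathcal E}\psi=U'\psi\otimes s_{\mathcal E}$ for unit vectors $s_{\mathcal D},s_{\mathcal E}$. By (13),
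$$\bar\eta A=p\sqrt{\bar q}\,\langle s_{\mathcal E}|\omega_{\mathcal E}\rangle\,U'^\dagger+q\sqrt{\bar p}\,\langle\omega_{\mathcal D}|s_{\mathcal D}\rangle\,U.\tag{14}$$

In (b), we have $s=\omega$ for both channels, and $E^{00}$ can be taken one-dimensional. So $A=vU$, no dilation is needed, and the post-processing is an isometry.

In (c), $A$ is a multiple of the identity and $T\psi=\psi\otimes|\varphi_c\rangle\otimes s_{\mathcal D}\otimes s_{\mathcal E}$. This gives the stated form. ∎

## Appendix B: Proof of Proposition 2

By Proposition 1(a), it suffices to prove (8) for $\mathcal G$ restricted to $\mathbf H$. Let $R$ purify the input $\rho$, and let $C$ be the output of $\mathcal M$. Since $I_c(\rho,\mathcal M)=I(R;C)-S(\rho)$, equation (2) gives
$$I_c(\rho,\mathcal G)=(2\eta-1)S(\rho)+\bar\eta\,I(R;C).\tag{15}$$

The system $C$ is prepared from the measurement outcome $x$, so $I(R;C)$ is at most the Holevo quantity of the states $\tau_x$. Their average has diagonal $(w,\bar w)$, and they all have the same entropy. Hence
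$$I(R;C)\le H_2(w)-S(\tau_x).$$
The right-hand side is the conditional entropy of a bit with distribution $(w,\bar w)$, given one of two pure states with overlap $v$. It is concave in $w$ and symmetric under $w\leftrightarrow\bar w$. Its maximum is thus its value at $w=1/2$, which is $g$.

Suppose that $\eta\ge1/2$. The complementary channel is $\eta\operatorname{Tr}\oplus\,\bar\eta\,\mathcal M^c$. The receiver simulates it by applying $\mathcal M^c$ to a surviving carrier with probability $\bar\eta/\eta$, and by producing the trivial output in all other cases. So $\mathcal G$ is degradable, and (15) gives (8).

Suppose that $\eta<1/2$. Put $\mathcal G'=\frac12\mathrm{id}\oplus\frac12\mathcal M$, for which the previous argument gives $Q(\mathcal G')\le g/2$. The channel $\mathcal G$ is a post-processing of $2\eta\,\mathcal G'\oplus(1-2\eta)\mathcal M$.

By (2), the coherent information of $n$ uses of this mixture is an average over channels $\mathcal G'^{\otimes k}\otimes\mathcal M^{\otimes(n-k)}$, where $k$ has mean $2\eta n$. Revealing the outcomes $x$ of the copies of $\mathcal M$ to the receiver can only increase each term. Conditioning on those outcomes bounds the term by $kQ(\mathcal G')$. Hence $Q(\mathcal G)\le\eta g$, which is (8).

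For (9), use Proposition 1(b) with $w=1/2$ and $\rho=I/d$. The state of $RC$ is $\frac1d\sum_x|x\rangle\langle x|\otimes\tau_x$. Since $\operatorname{Tr}U=0$, the marginal on $C$ is $I/2$. So $I(R;C)=g$, and (15) gives (9). ∎

## Appendix C: Proof of Proposition 3

*Part (a).* By Proposition 1(b), the channel is $\mathcal G$ with $\tau_{0},\tau_1=(I\pm vX)/2$. A surviving carrier comes with the control in $|+\rangle$. Measuring the control in the Hadamard basis therefore changes nothing.

The channel $\mathcal M$ is the measurement with effects $M_\pm=(I\pm vZ)/2$. Its complement is $\rho\mapsto\bigoplus_\pm M_\pm^{1/2}\rho M_\pm^{1/2}$. Take the input $\rho=\bar\varepsilon|+\rangle\langle+|+\varepsilon|-\rangle\langle-|$. Each block has trace $1/2$ and, once normalized, determinant $(1-v^2)\varepsilon\bar\varepsilon$. Thus
$$I_c(\rho,\mathcal G)=\eta H_2(\varepsilon)-\bar\eta H_2(\varepsilon'),\qquad \varepsilon'(1-\varepsilon')=(1-v^2)\varepsilon\bar\varepsilon,\quad\varepsilon'\le\tfrac12 .$$
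As $\varepsilon\to0$, the ratio $H_2(\varepsilon')/H_2(\varepsilon)$ tends to $1-v^2$. Under (10), the coherent information is positive for small $\varepsilon$.

*Part (b).* Assume $\eta\le\bar\eta(1-v^2)$. By Proposition 1(a), it suffices to show $P(\mathcal G)=0$. Following the idea of [8], we assign to each observable of the receiver an observable of the environment with the same mean and no larger second moment.

**Step 1: coordinates.** For a $2\times2$ matrix $K$, write $|K\rangle\!\rangle=\sum_{ij}K_{ij}|i\rangle_C|j\rangle_{C'}$. Then $(f\otimes Y^{\mathsf T})|K\rangle\!\rangle=|fKY\rangle\!\rangle$. Matrices carry the Hilbert–Schmidt inner product and norm. A Stinespring isometry of $\mathcal G$ is
$$V|x\rangle=\sqrt\eta\,|x\rangle|\emptyset\rangle+\sqrt{\bar\eta}\,|\tau_x^{1/2}\rangle\!\rangle_{CC'}|x\rangle_{F},$$
with environment $\mathbb C|\emptyset\rangle\oplus(C'\otimes F)$.

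We describe a vector $\sum_x\big(s_x|x\rangle|\emptyset\rangle+|K_x\rangle\!\rangle|x\rangle\big)$ by its coordinates $(s_x,K_x)$. The outputs of $\mathcal G$ lie in the algebra $\mathcal B$ of block-diagonal operators $B=O\oplus f$. For $\psi=\sum_x\psi_x|x\rangle$, the coordinates of $BV\psi$ are
$$s_x=\sqrt\eta\,(O\psi)_x,\qquad K_x=\sqrt{\bar\eta}\,\psi_x\,f\tau_x^{1/2}.\tag{16}$$

**Step 2: a contraction.** Put $\nu=\operatorname{diag}(w,\bar w)$ and $\xi_x=\sqrt{\eta/\bar\eta}\;\nu\tau_x^{-1/2}$. Since $\det\tau_x=w\bar w(1-v^2)$,
$$\|\xi_x\|^2=\frac\eta{\bar\eta}\operatorname{Tr}(\nu^2\tau_x^{-1})=\frac{\eta}{\bar\eta(1-v^2)}\le1.\tag{17}$$

For each $x$, choose an orthonormal basis in which $\tau_x=\operatorname{diag}(a^2,b^2)$, with $a,b>0$, and $\nu$ is real symmetric. This is done by adjusting the phase of one eigenvector. In this basis, let $\Pi_x$ be the orthogonal projection onto the matrices $K$ for which $(K_{01},K_{10})$ is a multiple of the unit vector $(a,b)$.

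The off-diagonal entries of $\xi_x$ are proportional to $(1/b,1/a)$, so $\Pi_x\xi_x=\xi_x$. Those of $f\tau_x^{1/2}$ are $(bf_{01},af_{10})$, so
$$\Pi_x(f\tau_x^{1/2})=\tau_x^{1/2}\,Y_x(f),\qquad Y_x(f)=\begin{pmatrix}f_{00}&ab(f_{01}+f_{10})\\ ab(f_{01}+f_{10})&f_{11}\end{pmatrix}.\tag{18}$$
The linear map $Y_x$ preserves adjoints and the identity.

Define a linear operator $\Gamma$ on coordinates by
$$(s_x,K_x)\mapsto\big(t_x,\ (s_x-t_x)\xi_x+\Pi_xK_x\big),\qquad t_x=\langle\xi_x,K_x\rangle,\tag{19}$$
and set it to zero on the orthogonal complement. We have $\langle\xi_x,\Pi_xK_x\rangle=t_x$. By (17), the squared norm of the right-hand side of (19) is at most
$$|t_x|^2+|s_x-t_x|^2+2\operatorname{Re}\big[(s_x-t_x)^*t_x\big]+\|K_x\|^2=|s_x|^2+\|K_x\|^2.$$
So $\Gamma$ is a contraction.

**Step 3: the environment's observable.** For $B=O\oplus f$, put $c=\operatorname{Tr}(\nu f)$ and
$$J(B)=c\,|\emptyset\rangle\langle\emptyset|+\sum_{x,y}Y_{xy}^{\mathsf T}\otimes|x\rangle\langle y|,$$
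$$Y_{xy}=\frac\eta{\bar\eta}\,(O_{xy}-c\,\delta_{xy})\,\tau_y^{-1/2}\nu\,\tau_x^{-1/2}+\delta_{xy}Y_x(f).$$
The map $J$ is linear and $J(I)=I$. If $B$ is Hermitian, then $c$ is real and $Y_{xy}^\dagger=Y_{yx}$, so $J(B)$ is Hermitian.

The first coordinate of $J(B)V\psi$ is $\sqrt\eta\,c\psi_x$. The second is
$$\sqrt{\bar\eta}\sum_y\psi_y\tau_y^{1/2}Y_{xy}=\sqrt\eta\,\big((O\psi)_x-c\psi_x\big)\xi_x+\sqrt{\bar\eta}\,\psi_x\tau_x^{1/2}Y_x(f).$$
For the vector (16) we have $t_x=\sqrt\eta\,c\psi_x$. Comparison with (18) and (19) gives
$$J(B)V=\Gamma BV\qquad(B\in\mathcal B).\tag{20}$$
Taking $B=I$ gives $\Gamma V=V$. A vector fixed by a contraction is also fixed by its adjoint, so $V^\dagger\Gamma=V^\dagger$.

**Step 4: many uses.** Let $B\in\mathcal B^{\otimes n}$ be Hermitian, and put $B'=J^{\otimes n}(B)$ and $V_n=V^{\otimes n}$. Then $B'$ is Hermitian. By (20) and linearity, $B'V_n=\Gamma^{\otimes n}BV_n$. Therefore
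$$V_n^\dagger B'V_n=V_n^\dagger BV_n,\qquad V_n^\dagger B'^2V_n\le V_n^\dagger B^2V_n.$$

Take any two input states for $n$ uses. Let $\Delta_B,\Delta_E\in[0,1]$ be the trace distances between the corresponding outputs at the receiver and at the environment. Let $B$ be the sign of the difference of the receiver's outputs. It lies in $\mathcal B^{\otimes n}$ and satisfies $B^2\le I$.

Measuring $B'$ on the environment gives two distributions $\mu_0,\mu_1$ on the real line. Their means differ by $2\Delta_B$, and their second moments are at most one. By the Cauchy–Schwarz inequality,
$$2\Delta_B\le\Big(\sum_z z^2|\mu_0(z)-\mu_1(z)|\Big)^{1/2}\Big(\sum_z|\mu_0(z)-\mu_1(z)|\Big)^{1/2}\le2\sqrt{\Delta_E}.$$
So $\Delta_E\ge\Delta_B^2$ for every $n$. A positive private capacity would give pairs of inputs with $\Delta_B\to1$ and $\Delta_E\to0$. Hence $P(\mathcal G)=0$. ∎

## Appendix D: Proof of Proposition 4

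Put $\delta=(1-v)/2$.

Assume (11), and use Proposition 1(b) with the input $\bar\varepsilon|e\rangle\langle e|+\varepsilon|1\rangle\langle1|$. Here $|\varphi_c\rangle=|+\rangle$ and $\tau_1=\delta|+\rangle\langle+|+\bar\delta|-\rangle\langle-|$. Apart from one eigenvalue $1-O(\varepsilon)$ on each side, the nonzero eigenvalues are $\varepsilon\eta$ and $\varepsilon\bar\eta\bar\delta$ at the receiver, and $\varepsilon\bar\eta\delta$ and $\varepsilon\bar\eta\bar\delta$ at the environment. Hence
$$I_c=(\eta-\bar\eta\delta)\,\varepsilon\log(1/\varepsilon)+O(\varepsilon),$$
which is positive for small $\varepsilon$.

Now assume $\eta\le\bar\eta\delta$. With $\nu=\operatorname{diag}(w,\bar w)$ we have
$$\tau_x\ge(1-v)\nu\ge\delta\,|\varphi_c\rangle\langle\varphi_c|.$$
So there are states $\tau_x'$ with $\bar\eta\tau_x=\eta|\varphi_c\rangle\langle\varphi_c|+(1-2\eta)\tau'_x$. The channel $\tilde{\mathcal G}$ then has the dilation
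$$|e\rangle\mapsto|\varphi_c\rangle|\emptyset\rangle,\qquad |x\rangle\mapsto\sqrt\eta\,\big(|x\rangle|\emptyset\rangle+|\varphi_c\rangle|x\rangle\big)+\sqrt{1-2\eta}\,|\tau_x'^{\,1/2}\rangle\!\rangle_{CC'}|x\rangle_F,$$
with environment $(\mathbb C|\emptyset\rangle\oplus\mathbb C^m)\oplus(C'\otimes F)$.

Let the environment test which of these two summands it occupies. On the first, it relabels $|\emptyset\rangle$ as $|\varphi_c\rangle$. That part of the dilation is then symmetric between the two parties, so the environment obtains the receiver's share of it. On the second, it measures $F$ and prepares $\tau'_x$. Together these operations reproduce $\tilde{\mathcal G}$, which is therefore antidegradable. Proposition 1(a) completes the proof. ∎

## Appendix E: Proof of Proposition 5

Put $\eta=\bar p_1\bar p_2\bar p_3$, $t=\sqrt{\bar p_1}$, and
$$T_1=tI,\qquad T_2=\sqrt{\bar p_2}\,X,\qquad T_3=\sqrt{\bar p_3}\,\mathsf H .$$
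The joint environment is either empty or holds one qubit at one of three locations. In the order $i\to j\to k$, the input $\psi$ is mapped to $T_kT_jT_i\psi\otimes|\emptyset\rangle+|e\rangle\otimes G_{ijk}\psi$, where
$$G_{ijk}\psi=\sqrt{p_i}\,|i\rangle\otimes\psi+\sqrt{p_j}\,|j\rangle\otimes T_i\psi+\sqrt{p_k}\,|k\rangle\otimes T_jT_i\psi\ \in\ \mathbb C^3\otimes\mathbb C^2 .$$
Hence $\mathcal N_{\rm QS}=\eta\,\mathcal V\oplus\bar\eta\,\mathcal K$, where $\mathcal V$ is an isometric channel and
$$\mathcal K^c(\rho)=\frac1{6\bar\eta}\sum_{(i,j,k)}G_{ijk}\,\rho\,G_{ijk}^\dagger .$$

*The six vectors $G_{ijk}|0\rangle$ span $\mathbb C^3\otimes\mathbb C^2$.* Let $a_1,a_2,a_3$ be row vectors such that $\sum_ip_i^{-1/2}\langle i|\otimes a_i$ annihilates all six. For every order $(ijk)$ this means
$$(a_i+a_jT_i+a_kT_jT_i)|0\rangle=0 .$$

Subtract $t$ times equation $(231)$ from $(123)$, and $t$ times $(321)$ from $(132)$. Since $\mathsf HX|0\rangle=|-\rangle$ and $X\mathsf H|0\rangle=|+\rangle$, we obtain
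$$a_1\big(|0\rangle-\sqrt\eta\,|-\rangle\big)=0,\qquad a_1\big(|0\rangle-\sqrt\eta\,|+\rangle\big)=0.$$
These two vectors have components $(1-\sqrt{\eta/2},\,\pm\sqrt{\eta/2})$ and are linearly independent. So $a_1=0$.

Equations $(231)$ and $(213)$ now read
$$a_2|0\rangle+a_3T_2|0\rangle=0,\qquad a_2|0\rangle+t\,a_3T_2|0\rangle=0.$$
As $t\ne1$, they give $a_2|0\rangle=0$ and $a_3|1\rangle=0$. In the same way, $(321)$ and $(312)$ give $a_3|0\rangle=0$ and $a_2|+\rangle=0$. Thus $a_2=a_3=0$, which proves the claim.

*Coherent information.* By the claim, $\sigma=\mathcal K^c(|0\rangle\langle0|)$ has least eigenvalue $\lambda>0$. Take $\rho=\bar\varepsilon|0\rangle\langle0|+\varepsilon|1\rangle\langle1|$. A pure input gives equal entropies on both sides, so concavity of the entropy yields
$$S(\mathcal K(\rho))\ge\bar\varepsilon\,S(\mathcal K(|0\rangle\langle0|))=\bar\varepsilon\,S(\sigma).$$
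Nonnegativity of the relative entropy yields
$$S(\mathcal K^c(\rho))\le-\operatorname{Tr}[\mathcal K^c(\rho)\log\sigma]\le\bar\varepsilon\,S(\sigma)+\varepsilon\log(1/\lambda).$$
By (2), $I_c(\rho,\mathcal N_{\rm QS})\ge\eta H_2(\varepsilon)-\bar\eta\,\varepsilon\log(1/\lambda)$. Maximizing over $\varepsilon$ gives
$$Q(\mathcal N_{\rm QS})\ge\eta\log\big(1+\lambda^{\bar\eta/\eta}\big)>0.\qquad∎$$

## Appendix F: Proof of Proposition 6

Here $\eta=\bar p^{\,3}$. Decompose the control state into pure states and refine the measurement into rank-one effects. Give the receiver both labels, jointly denoted by $y$; this can only increase the capacities. Outcome $y$ applies the operator $\sum_\pi c_{y\pi}V_\pi$, where
$$\sum_yc_{y\pi}c^*_{y\pi'}=w_\pi\delta_{\pi\pi'}\tag{21}$$
and $(w_\pi)$ is the diagonal of the control state.

By (12), the part of $V_\pi\psi$ in which the carrier is lost has the form $|e\rangle\otimes G_\pi\psi$. It does not interfere with the surviving part, because exactly one environment lies in its subspace $E^1$. Separating the loss in the first channel $\pi_1$ gives
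$$G_\pi=\sqrt p\,\Lambda_{\pi_1}+G'_\pi,\qquad\|G'_\pi\|\le\sqrt{\bar p}.$$
The maps $\Lambda_i\psi=L_i\psi\otimes\bigotimes_{j\ne i}\omega_j$ are isometries with orthogonal ranges.

The measured channel thus applies some channel with probability $\eta$, and otherwise reports a loss together with $y$. The latter event has effect $M_y=G_y^\dagger G_y$, where $G_y=\sum_\pi c_{y\pi}G_\pi$. By (21), $\sum_yM_y=\bar\eta I$.

Let $m_y^2$ be the least eigenvalue of $M_y$, with $m_y\ge0$, and put
$$\alpha_y=\Big(\sum_i\Big|\sum_{\pi:\,\pi_1=i}c_{y\pi}\Big|^2\Big)^{1/2},\qquad\beta_y=\sum_\pi|c_{y\pi}| .$$
The triangle inequality gives $\sqrt p\,\alpha_y\le m_y+\sqrt{\bar p}\,\beta_y$. By (21), $\sum_y\alpha_y^2=1$ and $\sum_y\beta_y^2\le6$. Therefore
$$\Big(\sum_ym_y^2\Big)^{1/2}\ge\sqrt p-\sqrt{6\bar p}\ge\bar p^{\,3/2}=\sqrt\eta .$$
The second inequality holds at $p=7/8$, because $\sqrt7-\sqrt6>1/8$. It holds for larger $p$ by monotonicity.

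We can thus write $M_y=\eta\,r_yI+M_y'$, with a probability distribution $r_y\propto m_y^2$ and operators $M'_y\ge0$ that sum to $(1-2\eta)I$. The channel is then a post-processing of a heralded mixture of two channels: a 50% erasure channel, with weight $2\eta$, and a measurement, with weight $1-2\eta$. Both are antidegradable, and so is their heralded mixture. Hence $Q=P=0$. ∎
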